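\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}{Open Question}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\width}{\operatorname{width}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\G}{\bm{G}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\sig}{\bm{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Replacement Method for the Discrepancy of\\ Semi-Random Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
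A set system in which every element lies in at most $t$ sets has discrepancy $O(\sqrt t)$, and this is tight even if all sets are large. We show that large sets do help once the incidences are random, however unevenly the randomness is distributed.

We work in the semi-random model of Hoberg and Rothvoss with $m$ sets and $n$ elements. An adversary picks probabilities $P_{ij}\le\frac12$ so that every element lies in at most $t$ sets in expectation, where $t\ge C\log(m+n)$, and the incidences are then drawn independently. We prove that with high probability one coloring has discrepancy $O(\sqrt t)$ on all sets and discrepancy at most $1$ on every set of expected size at least $Ct\log t$. The order $t\log t$ is optimal. The proof uses neither Fourier inversion nor the second moment method. It replaces the random constraints, a piece at a time, by halfspaces that are planted around a hidden vector.
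\end{abstract}

\section{Introduction}

Consider sets $S_1,\ldots,S_m\subseteq[n]$ with incidence matrix $\bm A\in\{0,1\}^{m\times n}$. Under a \emph{coloring} $\x\in\{-1,1\}^n$, the set $S_i$ has \emph{discrepancy} $|\bm A_i\x|$, and the discrepancy of the system is
\[
\disc(\bm A):=\min_{\x\in\{-1,1\}^n}\|\bm A\x\|_\infty .
\]
A set of odd size cannot be split evenly, so discrepancy $1$ is usually the best possible.

Suppose that each element is in at most $t$ sets. Beck and Fiala~\cite{BF81} proved $\disc(\bm A)\le 2t-1$ and conjectured $O(\sqrt t)$. After progress by Banaszczyk~\cite{Ban98} and by Bansal and Jiang~\cite{BJ26}, Guo, Fang and Lu~\cite{GFL26} recently proved the more general Koml\'os conjecture. Karingula and Lovett~\cite{KL26} then gave an elementary proof. This settles the order of magnitude in the worst case.

Random set systems with many elements have much smaller discrepancy. Ezra and Lovett~\cite{EL16} obtained $O(1)$ for random $t$-sparse columns and $n\gg m^t$, and Franks and Saks~\cite{FS20} reduced this to $n\ge Cm^3\log^2m$. For independent entries of common mean $p\le\frac12$ and $t=pm\ge C\log n$, Hoberg and Rothvoss~\cite{HR19} used Fourier analysis to get discrepancy at most $1$ for $n\ge Cm^2\log m$. With the second moment method, Potukuchi~\cite{Pot18} reached $n\ge Cm\log m$ for $p=\frac12$. Altschuler and Niles-Weed~\cite{AN22} extended this to all $p$ and also treated Poisson entries. In the other direction, MacRury et al.~\cite{MMPP23} proved a lower bound of $\Omega(2^{-n/m}\sqrt{pn})$ when $m=O(n)$ and $pm\to\infty$. Related results for smoothed instances~\cite{BJMSS22} add noise of the same distribution to every entry.

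In all of these models the randomness treats every set and every element alike. For this reason Hoberg and Rothvoss proposed a \emph{semi-random} model. An adversary fixes a matrix $\bm P$ of probabilities with column sums at most $t$, where $t\ge C\log(m+n)$, and the entries of $\bm A$ are drawn independently with $\Pr[A_{ij}=1]=P_{ij}$. They asked whether the discrepancy is $O(\sqrt t\cdot\operatorname{polylog}(t))$ when all $P_{ij}$ are small. This now follows from the worst-case bound. But that bound leaves open the issue which motivated their work, namely whether one can profit from sets that are large \emph{compared to $t$}. Note that $t$ may be as small as $C\log(m+n)$, so each such set may meet only a tiny part of the system.

We show that large sets help for every $\bm P$, and we determine by how much. The relevant measure of size is
\[
s_i:=\operatorname{Var}[|S_i|]=\sum_{j=1}^nP_{ij}(1-P_{ij}).
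\]
If all $P_{ij}\le\frac12$, then $s_i$ is within a factor $2$ of the expected size of $S_i$.

\begin{theorem}\label{thm:main}
Let $c>0$ be a small enough and $C>0$ a large enough constant. Let $m+n\ge16$, $\ell:=\log(m+n)$ and $t\ge C\ell$. Suppose that all column sums of $\bm P\in[0,1]^{m\times n}$ are at most $t$, and draw the entries of $\bm A\in\{0,1\}^{m\times n}$ independently with $\Pr[A_{ij}=1]=P_{ij}$. Then with high probability there is a coloring $\x$ with $\|\bm A\x\|_\infty\le C\sqrt t$ and
\begin{equation}\label{eq:main}
|\bm A_i\x|\le\max\big\{1,\;C\sqrt t\cdot e^{-cs_i/t}\big\}\qquad\text{for all $i$ with }s_i\ge C\ell\log\ell .
\end{equation}
In particular, $|\bm A_i\x|\le1$ for all $i$ with $s_i\ge Ct\log t$.
\end{theorem}

The failure probability is at most $(m+n)^{-k}$, where $k$ can be any constant if $C$ is chosen accordingly. In Section~\ref{sec:tight} we show that \eqref{eq:main} and the threshold $t\log t$ are optimal up to the values of the constants, and that the variance $s_i$ cannot be replaced by the expected size when entries equal to $1$ are allowed. To our knowledge, no bound below $O(\sqrt t)$ was known for general $\bm P$, under any polynomial lower bound on the $s_i$ in terms of $t$.

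Here are two special cases, both for $t\ge C\log(m+n)$. First, take an \emph{arbitrary} set system in which each element is in at most $t$ sets, and delete each incidence independently with probability $\epsilon\le\frac12$. If all sets had size at least $2Ct\log(t)/\epsilon$, then with high probability the result has discrepancy at most $1$. Second, if all $P_{ij}$ equal $p\le\frac12$ and $t=pm$, then $n\ge 2Cm\log t$ elements suffice for discrepancy at most $1$. For $t=m^{o(1)}$ this improves the order $m\log m$ of \cite{AN22}, and it matches the lower bound of \cite{MMPP23} up to the constant.

Vectors and matrices are printed in bold. We write $\ip{\bm u}{\x}_B:=\sum_{j\in B}u_jx_j$, and a \emph{power of two} may have a negative exponent.

\section{Overview and Preliminaries}

A biased bit is a mixture of a constant bit and a fair bit. This reduces Theorem~\ref{thm:main} to the following statement about a fixed matrix with random signs added in fixed positions.

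\begin{theorem}\label{thm:signs}
There are constants $C_0,c_0>0$ with the following property. Let $t\ge1$ and let $\bm v_1,\ldots,\bm v_m\in\setR^n$ satisfy $\sum_iv_{ij}^2\le t$ for all $j$. Let $T_1,\ldots,T_m\subseteq[n]$ be such that each element is in at most $t$ of them, and suppose that each $d_i:=|T_i|$ is either $0$ or at least $C_0t$. Draw independent uniform signs $\varepsilon_{ij}$. Then with probability at least $1-\sum_{i:d_i>0}\exp(-c_0d_i/\log d_i)$ there is a coloring $\x$ with
\[
\Big|\ip{\bm v_i}{\x}+\sum_{j\in T_i}\varepsilon_{ij}x_j\Big|\le\max\big\{2,\;C_0\sqrt t\cdot e^{-c_0d_i/t}\big\}\qquad\forall i\in[m].
\]
\end{theorem}

It is hard to approach this by estimating the number $Z$ of good colorings. If the system consists of many small components, then $\E[Z^2]/\E[Z]^2$ is a product over the components and can be huge. A general system can be just as local without splitting into components. We therefore keep track only of the probability that a good coloring \emph{exists}, while we change the constraints. The argument has three parts.

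\begin{enumerate}
\item[(1)] Suppose that row $i$ must land in a window $[-W,W]$. Fix all random signs except for a batch of about $W^2$ signs in that row. Look at the colorings that satisfy all other rows and, with this batch left out, bring row $i$ into $[-2W,2W]$. We know nothing about this family. But \emph{every} family obeys a dichotomy for each large $\kappa$: either the batch brings some member into $[-W,W]$ with probability $1-e^{-\Omega(\kappa)}$, or $O(\log\kappa)$ random halfspaces at distance $\sqrt\kappa$ from the origin are likely to eliminate the whole family. The batch has to be enlarged if $\kappa$ is large compared to $W^2$.

\item[(2)] So we may delete the batch, double the window, and impose such halfspaces instead. If $\kappa$ is drawn from a suitable distribution with exponential tails, this increases the probability that a solution exists only negligibly. After repeating it, we are left with halfspaces and windows of size $\Omega(\sqrt t)$. If that system has a solution, then so did the original one, with high probability.

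\item[(3)] Independent halfspaces on few coordinates would contradict each other somewhere in a large system. We therefore plant them around a hidden fractional coloring $\y$, which is rounded at the end by the Koml\'os bound. Planted halfspaces look random as long as $\y$ stays uncertain on the row in question. Informally, each doubling reveals $O(1)$ bits on average, and we prove that only the information revealed \emph{on that row} matters. Hence a row with $d_i$ signs can afford $\Omega(d_i/t)$ doublings.
\end{enumerate}

Several ingredients have precedents. Exchanging one piece of randomness at a time is Lindeberg's idea. The effect of one new constraint on an arbitrary set of solutions is central to work on the perceptron~\cite{Tal99,NS23}, where Kim and Roche~\cite{KR98} also used blocks of decreasing size to correct errors. Noisy Gaussian observations of a hidden vector are a form of stochastic localization~\cite{Eld13,EM22}. Compactly supported densities of finite Fisher information were used for discrepancy in \cite{SV26,GFL26}.

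Besides Chernoff bounds and the Sauer--Shelah lemma, we use the following known results.

\begin{enumerate}
\item[(F1)] \emph{Rounding.} If all columns of a matrix $\bm M$ have Euclidean norm at most $1$, then for every $\y\in[-1,1]^n$ there is a coloring $\x$ with $\|\bm M(\x-\y)\|_\infty\le72$. This is the Koml\'os bound \cite{GFL26} with the constant $36$ of \cite{KL26}, combined with the fact that linear discrepancy is at most twice hereditary discrepancy~\cite{LSV86}.

\item[(F2)] \emph{Forbidden intersections} (Frankl and R\"odl \cite{FR87}; see also \cite[Theorem 1.1]{DK23}). There is a $\gamma>0$ such that the following holds for all large $b$ and all integers $k\in[b/8,3b/8]$. If $\mathcal A,\mathcal B\subseteq2^{[b]}$ and $|A\cap B|\ne k$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $|\mathcal A||\mathcal B|\le e^{-\gamma b}4^b$.

\item[(F3)] \emph{\v Sid\'ak's lemma} \cite{Sid67}. Let $\bm h$ be a centered Gaussian vector and let $f_1,\ldots,f_k:\setR\to[0,1]$ be even and non-increasing on $[0,\infty)$. Then $\E[\prod_qf_q(\ip{\bm u_q}{\bm h})]\ge\prod_q\E[f_q(\ip{\bm u_q}{\bm h})]$ for all vectors $\bm u_q$. This follows from the usual version for strips by integrating over level sets.

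\item[(F4)] \emph{Log-concave concentration} \cite{Led01}. Suppose the density of $\G$ is the standard Gaussian density times a log-concave function. If $f$ is $K$-Lipschitz on the support of $\G$, then $\E[e^{f(\G)-\E f(\G)}]\le e^{K^2/2}$ and $\Pr[f(\G)\le\E f(\G)-s]\le e^{-s^2/(2K^2)}$ for $s\ge0$.

\item[(F5)] \emph{Bounded differences} \cite{Led01}. Suppose a function of $D$ independent variables changes by at most $2$ when one variable is changed. Then its variance is at most $D$, and it deviates from its mean by $s$ or more in a given direction with probability at most $e^{-s^2/(2D)}$.
\end{enumerate}

All constants are absolute, and they are chosen in the following order. Lemma~\ref{lem:variance} provides $\nu\in(0,1)$. We set $\Gamma:=40/\nu$ and fix a power of two $\alpha\le1/(20\Gamma^2)$. Lemma~\ref{lem:block} then provides $\beta$ and $\eta$. Next we take a large power of two $\kappa_0$, then a small $c_1>0$ in Lemma~\ref{lem:load}, and finally a small $c_0$ and a large $C_0$.

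\section{Hitting a window with random signs}

A \emph{family} on a finite set $U$ is a finite set $\cF$ of pairs $(\x,a)$, where $\x\in\{-1,1\}^U$ and $a\in\setR$. We call $a$ the \emph{offset}. For uniform $\eps,\sig\in\{-1,1\}^U$ define
\[
\miss_W(\cF):=\Pr_{\eps}\big[\,|a+\ip{\eps}{\x}|>W\ \ \forall(\x,a)\in\cF\,\big],\qquad
\width(\cF):=\E_{\sig}\Big[\max_{(\x,a)\in\cF}\ip{\sig}{\x}\Big].
\]
The empty family has width $-\infty$. We first show that a family of large width rarely misses.

\begin{lemma}\label{lem:block}
There are a power of two $\beta\le\frac18$ and a number $0<\eta\le\beta^2/512$, depending only on $\alpha$, such that the following holds for all large $\kappa$. Let $\cF$ be a family on a set $B$ of size $D$ and let $L:=\sqrt{\kappa D}$. Suppose that all offsets lie in $[-2\beta L,2\beta L]$ and that $\width(\cF)\ge L/2$. Then
\begin{enumerate}
\item[(i)] $\miss_{\beta L}(\cF)\le e^{-\eta\kappa}$;
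\item[(ii)] if $L=\alpha D$, then $\miss_2(\cF)\le e^{-\eta\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Split $\cF$ into at most four non-empty parts, each with its offsets in an interval of length $\beta L$. By (F5) the maximum of $\ip{\sig}{\x}$ over a part has variance at most $D$. So some part has width $\bar M\ge L/2-4\sqrt D\ge L/4$. Let $M(\sig)$ be the maximum over this part, and let $a_0\in[-2\beta L,2\beta L]$ be within $\beta L/2$ of all its offsets. Set $\theta:=-a_0/\bar M$, so that $|\theta|\le8\beta\le1$.

Draw $\sig$ uniformly and let $(\x,a)$ be a member of the part that attains $M(\sig)$. Obtain $\eps$ by multiplying the entries of $\sig$ by independent signs of mean $\theta$. Then $\eps$ is uniform, and
\[
a+\ip{\eps}{\x}=(a-a_0)+\theta\big(M(\sig)-\bar M\big)+\big(\ip{\eps}{\x}-\theta M(\sig)\big).
\]
The last term has mean zero given $\sig$. By (F5), each of the last two terms exceeds $\beta L/4$ in absolute value with probability at most $2e^{-\beta^2\kappa/32}$. This proves $(i)$ for any $\beta\le\frac18$.

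$(ii)$ Here $D=\kappa/\alpha^2$. If $\cF$ has $K$ distinct vectors $\x$, then $\alpha D/2\le\width(\cF)\le\sqrt{2D\log K}$, so $K\ge e^{\alpha^2D/8}$. By the Sauer--Shelah lemma these vectors shatter a set $B'\subseteq B$ of size $b\ge\alpha'D$, where $\alpha'>0$ depends only on $\alpha$. We choose $\beta\le\alpha'/40$, so that all offsets are at most $b/20$ in absolute value.

For each $\bm z\in\{-1,1\}^{B'}$ fix a member $(\x,a)$ whose vector extends $\bm z$, and put $a_{\bm z}:=a+\ip{\eps}{\x}_{B\setminus B'}$. By (F5) we have $\Pr[|a_{\bm z}|>b/10]\le2e^{-b^2/(800D)}$. By Markov's inequality, at least half of all $\bm z$ have $|a_{\bm z}|\le b/10$, except with probability $4e^{-b^2/(800D)}$. Fix $\eps$ on $B\setminus B'$ so that this is the case. Call $\eps'\in\{-1,1\}^{B'}$ \emph{bad} if $|a_{\bm z}+\ip{\eps'}{\bm z}|>2$ for all $\bm z$, and let $\zeta$ be the fraction of bad vectors. It suffices to show that $\zeta\le e^{-\Omega(b)}$.

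Identify a sign vector with its set of $+1$ entries. All but a fraction $2e^{-b/200}$ of these sets have size in $[0.45b,0.55b]$. We may assume that $\zeta\ge4e^{-b/200}$. Then for some $p$ in this range, the collection $\mathcal A$ of bad vectors of size $p$ has $|\mathcal A|\ge\zeta2^b/(2(b+1))$.

At least $2^b/4$ vectors $\bm z$ have $|a_{\bm z}|\le b/10$ and a size $q$ in the same range. For each of them let $k$ be an integer nearest to $(2p+2q-b-a_{\bm z})/4$. Then $k\in[b/8,3b/8]$. Some collection $\mathcal B$ of at least $2^b/(4(b+1)^2)$ of these vectors has a common pair $(q,k)$. If $\eps'\in\mathcal A$ and $\bm z\in\mathcal B$ had an intersection of size $k$, then
\[
a_{\bm z}+\ip{\eps'}{\bm z}=a_{\bm z}+b-2p-2q+4k\in[-2,2],
\]
although $\eps'$ is bad. Hence (F2) gives $\zeta\le8(b+1)^3e^{-\gamma b}$.
\end{proof}

Part $(i)$ needs a window that is $\beta\sqrt\kappa$ standard deviations wide. To handle a window of about one standard deviation, we use several blocks. For powers of two $W\ge2$ and $\kappa\ge\kappa_0$, let
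\[
N=N(W,\kappa):=\max\Big\{\frac{\kappa}{\alpha^2},\,W^2\Big\},\qquad D_0:=\max\Big\{\frac{\kappa}{\alpha^2},\,\frac{W^2}{\beta^2\kappa}\Big\}.
\]
Then $N=2^rD_0$ for an integer $0\le r\le\log_2\kappa$. Put $D_k:=2^{k-1}D_0$ for $1\le k\le r$, and $L_k:=\sqrt{\kappa D_k}$ for $0\le k\le r$. A \emph{$(W,\kappa)$-layout} consists of disjoint \emph{blocks} $B_0,\ldots,B_r$ with $|B_k|=D_k$. Their total size is $N$. Given signs $\sig$ on the blocks, we say that $\x$ \emph{passes test $k$} if
\[
\ip{\sig}{\x}_{B_k}\ge L_k .
\]
We abbreviate $\delta_\kappa:=e^{-\eta\kappa/2}$.

\begin{lemma}\label{lem:dichotomy}
Let $U$ be a set that contains a $(W,\kappa)$-layout and has $|U|\le64N$. Let $\cF$ be a family on $U$ with offsets in $[-2W,2W]$.
\begin{enumerate}
\item[(i)] If $\cF\neq\emptyset$, then $\miss_W(\cF)\le1-1/\kappa$.
\item[(ii)] If $\miss_W(\cF)>\delta_\kappa$ and $\sig$ is uniform, then the probability that some member of $\cF$ passes all $r+1$ tests is at most $e^{-\kappa/10}$.
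\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Take one member $(\x,a)$. The interval $[-a-W,-a+W]$ contains at least $W$ integers with the parity of $|U|$, all of absolute value at most $3\sqrt{|U|}$. The sum $\ip{\eps}{\x}$ takes each of these values with probability $\Omega(|U|^{-1/2})$. Moreover $W/\sqrt{|U|}\ge\alpha/(4\sqrt\kappa)$. The claim follows since $\kappa\ge\kappa_0$.

$(ii)$ Let $\delta:=e^{-\eta\kappa}$, $W_0:=W$ and $W_{k+1}:=2\beta L_k$. For $0\le k\le r+1$, let $U_k$ be $U$ with $B_0,\ldots,B_{k-1}$ removed, and let $\cF_k$ consist of the members that pass tests $0,\ldots,k-1$. Define
\[
q_k:=\Pr_{\eps}\big[\,|a+\ip{\eps}{\x}_{U_k}|>W_k\ \ \forall(\x,a)\in\cF_k\,\big].
\]
This depends on $\sig$, and $q_0=\miss_W(\cF)$.

Fix $k\le r$ and fix $\sig$ on the blocks before $B_k$. Each $\eps\in\{-1,1\}^{U_{k+1}}$ defines a family $\cF_k(\eps)$ on $B_k$ as follows: restrict each $(\x,a)\in\cF_k$ to $B_k$, give it the offset $a+\ip{\eps}{\x}_{U_{k+1}}$, and keep it if this offset lies in $[-W_{k+1},W_{k+1}]$. Call $\eps$ \emph{poor} if $\width(\cF_k(\eps))<L_k/2$.

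For $k\ge1$ we have $W_k\ge\beta L_k$. For $k=0$ we have $W_0=\beta L_0$ or $L_0=\alpha D_0$. In each case Lemma~\ref{lem:block} shows that $\miss_{W_k}(\cF_k(\eps))\le\delta$ unless $\eps$ is poor. So the fraction of poor $\eps$ is at least $q_k-\delta$.

Now draw $\sig$ on $B_k$. For a poor $\eps$, (F5) shows that some member of $\cF_k(\eps)$ passes test $k$ with probability at most $e^{-\kappa/8}$. If none passes, then $\eps$ is counted in $q_{k+1}$. By Markov's inequality, with probability at least $1-2e^{-\kappa/8}$ we get $q_{k+1}\ge(q_k-\delta)/2$, that is, $q_{k+1}+\delta\ge(q_k+\delta)/2$. Except with probability $2(r+1)e^{-\kappa/8}\le e^{-\kappa/10}$ this holds for all $k$, and then
\[
q_{r+1}\ge\frac{\delta_\kappa}{2\kappa}-\delta>\delta .
\]
We claim that this forces $\cF_{r+1}=\emptyset$. Since $D_r\ge N/2$, we have $W_{r+1}\ge\beta\sqrt{2\kappa N}\ge4W$. So any $(\x,a)\in\cF_{r+1}$ would give
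\[
q_{r+1}\le\Pr\big[|\ip{\eps}{\x}_{U_{r+1}}|>W_{r+1}/2\big]\le2e^{-\beta^2\kappa/256}\le\delta.\qedhere
\]
\end{proof}

\section{Properties of the hidden vector}\label{sec:hidden}

Let $\G$ be a standard Gaussian vector in $\setR^n$. We access it only through two kinds of queries, each answered with fresh independent noise.
\begin{itemize}
\item A \emph{coordinate query} $(j,\rho)$ returns $\rho G_j$ plus a standard Gaussian.
\item A \emph{strip query} $\bm u\in\setR^n$ returns $\ip{\bm u}{\G}+Z$, where $Z$ has density $\varphi(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$ and $0$ elsewhere.
\end{itemize}
Queries may depend on earlier answers and on additional independent randomness. The \emph{history} consists of all answers and random choices so far, and the \emph{posterior} is the law of $\G$ given the history. Its density $f(\bm g)$ is proportional to $e^{-\|\bm g\|_2^2/2}$ times one factor for each query. If the answer was $w$, this factor is $e^{-(w-\rho g_j)^2/2}$ or $\varphi(w-\ip{\bm u}{\bm g})$, respectively. Both are log-concave, so (F4) applies to the posterior.

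The \emph{load} of an element $j$ is the sum of $\rho^2$ over the coordinate queries at $j$. Its \emph{total load} is its load plus the sum of $u_j^2$ over all strip queries.

The next lemma is the reason that our bounds depend only on local quantities. It puts no restriction on the number of queries that touch a set, or on how they overlap.

\begin{lemma}\label{lem:variance}
There is a constant $\nu\in(0,1)$ with the following property. Consider a strategy that makes a bounded number of queries and never gives an element a total load above $5$. Fix a set $T\subseteq[n]$ of size $d\ge1$. Then with probability at least $1-e^{-d}$, fewer than $d/4$ of the coordinates $G_j$ with $j\in T$ have posterior variance below $\nu$.
\end{lemma}

\begin{proof}
Fix $T'\subseteq T$ of size $b:=\lceil d/4\rceil$. Let $\bm\mu$ be the posterior mean, and let $\mathcal E$ be the event that $\sum_{j\in T'}(G_j-\mu_j)^2\le2\nu b$. If all posterior variances on $T'$ are below $\nu$, then $\mathcal E$ has posterior probability at least $\frac12$. So the probability that all these variances are below $\nu$ is at most $2\Pr[\mathcal E]$.

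To bound $\Pr[\mathcal E]$, let $\bm h$ be an independent vector that is standard Gaussian on $T'$ and zero elsewhere, and put
\[
\Lambda:=\frac{\E_{\bm h}[f(\G+\bm h)]}{f(\G)} .
\]
Condition on the history. The function $\bm g\mapsto\E_{\bm h}[f(\bm g+\bm h)]$ is the density of $\G-\bm h$. Therefore
\begin{equation}\label{eq:ball}
\E[\bm 1_{\mathcal E}\Lambda]\le\Pr\Big[\sum_{j\in T'}(G_j-h_j-\mu_j)^2\le2\nu b\Big]\le(2e\nu)^{b/2}.
\end{equation}
The last step uses that the density of $\bm h$ on $\setR^{T'}$ is at most $(2\pi)^{-b/2}$, and that a ball of radius $\sqrt{2\nu b}$ has volume at most $(4\pi e\nu)^{b/2}$. The bound \eqref{eq:ball} then also holds unconditionally.

Next we show that $\Lambda$ is rarely small. By the symmetry of $\bm h$ and the AM--GM inequality,
\[
\Lambda\ge\E_{\bm h}\bigg[\frac{\sqrt{f(\G+\bm h)f(\G-\bm h)}}{f(\G)}\bigg].
\]
The Gaussian factors of $f$ together contribute at least $\prod_{j\in T'}e^{-3h_j^2}$ to this ratio, because the loads are at most $5$. Consider a strip query $\bm u_q$ with noise $Z_q$, and write $z:=\ip{\bm u_q}{\bm h}$ and $\Delta_q:=1-|Z_q|$. For $|z|\le\Delta_q$ it contributes
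\[
\frac{\sqrt{\varphi(Z_q-z)\varphi(Z_q+z)}}{\varphi(Z_q)}=\Big(1-\frac{z^2}{(1-Z_q)^2}\Big)\Big(1-\frac{z^2}{(1+Z_q)^2}\Big).
\]
So its contribution is always at least $(1-z^2/\Delta_q^2)_+^2$.

For a standard Gaussian $g$ and $\tau\ge0$ we have $\E[(1-\tau^2g^2)_+^2]\ge1/(1+16\tau^2)$. Indeed, for $\tau\le\frac12$ the left side is at least $1-2\tau^2$. For $\tau\ge\frac12$ it is at least $\frac9{16}\Pr[|g|\le\frac1{2\tau}]\ge\frac1{8\tau}$. Also $\E[e^{-3g^2}]=7^{-1/2}$. With $w_q:=\sum_{j\in T'}u_{qj}^2$, \v Sid\'ak's lemma (F3) now gives
\[
\frac1\Lambda\le7^{b/2}\prod_q\Big(1+\frac{16w_q}{\Delta_q^2}\Big).
\]
The noise $Z_q$ is independent of everything that precedes it, including $w_q$, and
\[
\E[\Delta_q^{-2}]=\frac{15}{16}\int_{-1}^1(1+|z|)^2dz\le5.
\]
Hence the partial products of $(1+16w_q/\Delta_q^2)e^{-80w_q}$ form a supermartingale. As $\sum_qw_q\le5b$, we get $\E[1/\Lambda]\le7^{b/2}e^{400b}$. By Cauchy--Schwarz and \eqref{eq:ball},
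\[
\Pr[\mathcal E]^2\le\E[\bm 1_{\mathcal E}\Lambda]\cdot\E[1/\Lambda]\le(14e\nu)^{b/2}e^{400b}.
\]
There are at most $2^d$ choices of $T'$, and $d\le4b$. The claim follows for small enough $\nu$.
\end{proof}

\subsection{Planted tests}

From now on we are in the setting of Theorem~\ref{thm:signs}. We begin by making the \emph{initial queries}, which are the strip queries $\bm e_j$ for all $j$ and $\bm v_i/\sqrt t$ for all $i$. Let $\bm\mu^0$ be the posterior mean after these queries, and define the hidden fractional coloring
\[
\y:=\tfrac12(\G-\bm\mu^0).
\]
The noise of a strip query lies in $[-1,1]$. So $\G$, $\bm\mu^0$ and every later posterior mean $\bm\mu$ lie in the strips given by the initial answers. It follows that
\begin{equation}\label{eq:box}
\|\y\|_\infty\le1,\qquad|\ip{\bm v_i}{\y}|\le\sqrt t\ \ \forall i,\qquad\|\G-\bm\mu\|_\infty\le2,\qquad\|\bm\mu-\bm\mu^0\|_\infty\le2 .
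\end{equation}

Suppose the current posterior mean is $\bm\mu$. To \emph{plant tests} on a $(W,\kappa)$-layout means the following.
\begin{enumerate}
\item[(a)] Let $\rho_k:=\Gamma L_k/D_k$, and note that $\rho_k\le\Gamma\alpha\le\nu/800$. For each $k$ and each $j\in B_k$, make the coordinate query $(j,\rho_k)$. Let $g_j$ be the answer minus $\rho_k\mu_j$, and let $\sigma_j$ be the sign of $g_j$. The vector $\bm\mu$ is not updated during this step.
\item[(b)] For each $k$, make the strip query that equals $\sig/L_k$ on $B_k$ and is zero elsewhere. Subtracting the known number $\ip{\sig}{\bm\mu^0}_{B_k}/L_k$ from the answer gives $2\ip{\sig}{\y}_{B_k}/L_k+Z$. We \emph{accept} test $k$ if this is at least $5$.
\end{enumerate}
Since $|Z|\le1$, we have
\begin{equation}\label{eq:accept}
\ip{\sig}{\y}_{B_k}\ge3L_k\ \Longrightarrow\ \text{test $k$ is accepted}\ \Longrightarrow\ \ip{\sig}{\y}_{B_k}\ge2L_k .
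\end{equation}
So $\y$ passes every accepted test with room to spare. Nevertheless, planted tests eliminate a fixed family almost as well as uniform tests do.

\begin{lemma}\label{lem:plant}
Condition on the history, and fix a layout, a set $U\subseteq[n]$ and a family $\cF$ as in Lemma~\ref{lem:dichotomy}, with $\miss_W(\cF)>\delta_\kappa$. Suppose that all coordinates in the layout have posterior variance at least $\nu$. If we plant tests on the layout, then the probability that some member of $\cF$ passes all accepted ones among these tests is at most $1/(2\kappa)$.
\end{lemma}

\begin{proof}
Write $\bm\xi:=\G-\bm\mu$. We first show that all tests are likely to be accepted. Fix a block and drop its index. As a function of $\G$,
\[
\ip{\bm\xi}{\y}_B=\tfrac12\sum_{j\in B}\xi_j(\xi_j+\mu_j-\mu_j^0)
\]
has mean at least $\nu D/2$. By \eqref{eq:box} it is $3\sqrt D$-Lipschitz on the support of the posterior. By (F4) it is at least $\nu D/4$, except with probability $e^{-\nu^2D/288}\le e^{-\kappa}$. Here we used $D\ge\kappa/\alpha^2$.

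Fix such a $\G$. The signs $\sigma_j$ are now independent, and the mean of $\sigma_j$ differs from $\sqrt{2/\pi}\,\rho\xi_j$ by at most $|\rho\xi_j|^3\le8\rho^3$. Thus
\[
\E\big[\ip{\sig}{\y}_B\mid\G\big]\ge\rho D\Big(\frac\nu6-8\rho^2\Big)\ge\frac{\rho D\nu}{8}=5L .
\]
By (F5), $\ip{\sig}{\y}_B\ge3L$ except with probability $e^{-2\kappa}$. So by \eqref{eq:accept} all tests are accepted, except with probability $2(r+1)e^{-\kappa}$.

Second, we compare $\sig$ with uniform signs. Write $\rho(j):=\rho_k$ for $j\in B_k$. The vector $\bm g=(g_j)_j$ from step (a) is a standard Gaussian shifted by $(\rho(j)\xi_j)_j$. Let $\psi$ be its density with respect to the standard Gaussian measure, and let $\bm\xi'$ be an independent copy of $\bm\xi$. The second moment of $\psi$ under the standard Gaussian measure equals
\[
\E\Big[\exp\Big(\sum_j\rho(j)^2\xi_j\xi_j'\Big)\Big]\stackrel{\text{(F4)}}{\le}\E\Big[\exp\Big(\frac12\sum_j\rho(j)^4\xi_j^2\Big)\Big]\stackrel{\eqref{eq:box}}{\le}\exp\Big(2\sum_{k=0}^r\frac{\Gamma^4\kappa^2}{D_k}\Big)\le e^{\kappa/20}.
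\]
The last step uses $\sum_k1/D_k\le3/D_0\le3\alpha^2/\kappa$ and the choice of $\alpha$. Under the standard Gaussian measure, $\sig$ is uniform. By Cauchy--Schwarz and Lemma~\ref{lem:dichotomy}$(ii)$, some member passes all $r+1$ tests with probability at most $(e^{\kappa/20}e^{-\kappa/10})^{1/2}=e^{-\kappa/40}$.

Finally, $2(r+1)e^{-\kappa}+e^{-\kappa/40}\le1/(2\kappa)$ for $\kappa\ge\kappa_0$.
\end{proof}

\section{Replacing random signs by tests}

Call row $i$ \emph{active} if $d_i>0$. For an active row, let $W_i^*$ and $\kappa_i^*$ be the largest powers of two with
\[
W_i^*\le\frac{\sqrt{d_i}}4,\qquad\kappa_i^*\le\frac{\alpha^2d_i}{8\log_2d_i},\qquad\text{and let}\quad J_i:=\min\Big\{\log_2W_i^*,\ \Big\lfloor\frac{c_1d_i}t\Big\rfloor\Big\}.
\]
Since $d_i\ge C_0t$, we have $J_i\ge1$ and $\kappa_i^*\ge\kappa_0$. The \emph{levels} of row $i$ are the powers of two between $\kappa_0$ and $\kappa_i^*$. We define a distribution $\pi_i$ on the levels by
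\[
\pi_i(\kappa):=4\delta_{\kappa/2}=4e^{-\eta\kappa/4}\qquad\text{for }\kappa>\kappa_0,
\]
with the remaining mass on $\kappa_0$. This is possible when $\kappa_0$ is large.

A \emph{state} consists of a set $X$ of colorings and, for each active row, a set $R_i\subseteq T_i$ and a number $W_i$. Its \emph{value} is the probability, over the signs $\varepsilon_{ij}$, of the event
\begin{equation}\label{eq:event}
\exists\,\x\in X:\qquad\Big|\ip{\bm v_i}{\x}+\sum_{j\in R_i}\varepsilon_{ij}x_j\Big|\le W_i\quad\text{for all active }i .
\end{equation}
We now describe a random process on states. It never looks at the signs $\varepsilon_{ij}$, so it is independent of them. It makes the initial queries and starts from
\[
X:=\big\{\x\in\{-1,1\}^n:|\ip{\bm v_i}{\x}|\le126\sqrt t\ \ \forall i\in[m]\big\},\qquad R_i:=T_i,\qquad W_i:=2^{1-J_i}W_i^*\ge2 .
\]
It goes through the active rows in a fixed order and performs $J_i$ \emph{rounds} for row $i$. A round consists of four steps.
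\begin{enumerate}
\item Let $Q$ be the set of $j\in R_i$ that have load at most $1$ and posterior variance at least $\nu$. If $|Q|<d_i/4$, the process is \emph{stuck} and stops in its current state.
\item Order $Q$ uniformly at random. For each level $\kappa$, let $U_\kappa$ consist of the first $N(W_i,\kappa)$ elements. In the last round of the row, let $U_\kappa:=R_i$ instead.
\item Draw a level $\kappa\sim\pi_i$. Cut the first $N(W_i,\kappa)$ elements of $Q$ into consecutive blocks that form a $(W_i,\kappa)$-layout, and plant tests on it.
\item Remove from $X$ all colorings that fail an accepted test. Replace $R_i$ by $R_i\setminus U_\kappa$ and $W_i$ by $2W_i$.
\end{enumerate}
Whatever levels are drawn, the numbers $N(W_i,\kappa)$ in the rounds of row $i$ sum to at most
\begin{equation}\label{eq:used}
\frac{J_i\kappa_i^*}{\alpha^2}+\frac43(W_i^*)^2\le\frac{d_i}8+\frac{d_i}{12}<\frac{d_i}4 .
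\end{equation}
In particular Step 2 is well defined. In the last round $W_i=W_i^*>\sqrt{d_i}/8$, so in every round $|U_\kappa|\le64N(W_i,\kappa)$.

An element is used in a layout only while its load is at most $1$, so all loads stay at most $2$. We have $1/L_k^2\le\rho_k^2/\kappa_0^2$, so the strip queries of the tests add at most $2/\kappa_0^2$ to any total load. The initial queries add at most $2$. Hence all total loads are at most $5$, and Lemma~\ref{lem:variance} applies.

\begin{lemma}\label{lem:final}
If the process does not get stuck, then its final state has value $1$.
\end{lemma}

\begin{proof}
At the end $R_i=\emptyset$ and $W_i=2W_i^*>\sqrt{d_i}/4\ge126\sqrt t$ for all active rows. So it suffices to show that $X\neq\emptyset$. Form a matrix with a row $\bm v_i/\sqrt t$ for each $i$, and a row for each accepted test that is $\kappa_0$ times its strip query. The squared column norms are at most $1+2=3$. By (F1) there is a coloring $\x$ such that each row has inner product at most $72\sqrt3<125$ in absolute value with $\x-\y$. Now \eqref{eq:box} gives $|\ip{\bm v_i}{\x}|\le126\sqrt t$. For an accepted test, \eqref{eq:accept} gives $\ip{\sig}{\x}_{B_k}\ge2L_k-125L_k/\kappa_0\ge L_k$. Thus $\x\in X$.
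\end{proof}

We come to the main comparison. A round at a fixed level $\kappa$ might raise the value by as much as $\delta_\kappa$, which is far too much for constant $\kappa$. The point of the random level is that such a rise is paid for by a drop at the higher levels.

\begin{lemma}\label{lem:round}
Given the history, a round of row $i$ increases the value by at most $\delta_{\kappa_i^*}$ in expectation.
\end{lemma}

\begin{proof}
We may assume that the process is not stuck, and we also condition on the order of $Q$. Write $W:=W_i$. Let $H$ be the event \eqref{eq:event} before the round. For a level $\kappa$, let $\Sigma_\kappa$ be the $\sigma$-algebra generated by all signs other than the $\varepsilon_{ij}$ of the current row with $j\in U_\kappa$. As $U_\kappa\subseteq U_{2\kappa}$, we have $\Sigma_{2\kappa}\subseteq\Sigma_\kappa$. Let $p_\kappa:=\Pr[H\mid\Sigma_\kappa]$. Let $p_\kappa'$ be the probability, given $\Sigma_\kappa$ and given that level $\kappa$ is drawn, that \eqref{eq:event} holds after the round. The expected new value is $\sum_\kappa\pi_i(\kappa)\E[p_\kappa']$.

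Fix the signs that generate $\Sigma_\kappa$. They are independent of $\G$ and the history, so this does not change the posterior. Let $\cF$ consist of the pairs $(\x|_{U_\kappa},a(\x))$, where $\x\in X$ satisfies the inequalities in \eqref{eq:event} for all other rows and
\[
a(\x):=\ip{\bm v_i}{\x}+\sum_{j\in R_i\setminus U_\kappa}\varepsilon_{ij}x_j\in[-2W,2W].
\]
Then $p_\kappa\ge1-\miss_W(\cF)$, and $p'_\kappa$ is the probability that some member of $\cF$ passes all tests accepted in this round. We claim that
\begin{equation}\label{eq:half}
p_\kappa<1-\delta_\kappa\quad\Longrightarrow\quad p_\kappa'\le p_\kappa/2 .
\end{equation}
If $\cF$ is empty, then $p'_\kappa=0$. Otherwise $p_\kappa\ge1/\kappa$ by Lemma~\ref{lem:dichotomy}$(i)$, and $p_\kappa'\le1/(2\kappa)$ by Lemma~\ref{lem:plant}. This proves \eqref{eq:half}.

Let $E_\kappa\in\Sigma_\kappa$ be the event that $p_\kappa\ge1-\delta_\kappa$, and define
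\[
\gain_\kappa:=\Pr[E_\kappa\setminus H],\qquad\loss_\kappa:=\Pr[H\setminus E_\kappa].
\]
Using $p'_\kappa\le1$ on $E_\kappa$ and \eqref{eq:half} on its complement, we obtain
\begin{equation}\label{eq:gainloss}
\E[p_\kappa']-\Pr[H]\le\gain_\kappa-\tfrac12\loss_\kappa .
\end{equation}
For $\kappa<\kappa_i^*$ the event $E_\kappa\setminus E_{2\kappa}$ lies in $\Sigma_\kappa$, and on this event $1-p_\kappa\le2\delta_\kappa p_\kappa$. Therefore
\[
\gain_\kappa\le\gain_{2\kappa}+\Pr[(E_\kappa\setminus E_{2\kappa})\setminus H]\le\gain_{2\kappa}+2\delta_\kappa\loss_{2\kappa}.
\]
We have $2\delta_\kappa=\frac12\pi_i(2\kappa)$ and $\gain_{\kappa_i^*}\le\delta_{\kappa_i^*}$. So iterating this inequality shows that for every level $\kappa$,
\[
\gain_\kappa\le\delta_{\kappa_i^*}+\frac12\sum_{\kappa'}\pi_i(\kappa')\loss_{\kappa'} .
\]
Insert this into \eqref{eq:gainloss} and average over $\kappa\sim\pi_i$. The loss terms cancel.
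\end{proof}

\section{Bounding the load on a row}

It remains to show that the process is unlikely to get stuck. This is where we use that each element lies in at most $t$ of the sets $T_i$.

\begin{lemma}\label{lem:load}
If $c_1$ is small enough, then for each active row $i$, the probability that the final loads of the elements of $T_i$ sum to at least $d_i/4$ is at most $\exp(-\Omega(d_i/\log d_i))$.
\end{lemma}

\begin{proof}
Consider a round of a row $i'$, possibly $i'=i$, and condition on the history before it. Let $Y$ be the load that it adds to $T_i$, with $Y=0$ if the process is stuck. At level $\kappa$, the load added to all elements together is
\[
\sum_k\rho_k^2D_k=\Gamma^2\kappa(r+1)\le2\Gamma^2\kappa\log_2\kappa.
\]
The set $Q\subseteq T_{i'}$ is randomly ordered and has size at least $d_{i'}/4$. Hence
\[
\E[Y\mid\kappa]\le8\Gamma^2\kappa\log_2\kappa\cdot\frac{|T_i\cap T_{i'}|}{d_{i'}} .
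\]
Also $Y\le d_i$. Distinguishing $\kappa\le d_i$ from $\kappa>d_i$, we see that always $Y\le2\Gamma^2\kappa\log_2d_i$. With $\lambda:=\eta/(16\Gamma^2\log_2d_i)$ this says that $\lambda Y\le\eta\kappa/8$. From $e^z\le1+ze^z$ we get
\[
\E[e^{\lambda Y}]\le1+\lambda\frac{|T_i\cap T_{i'}|}{d_{i'}}\sum_\kappa\pi_{i'}(\kappa)\cdot8\Gamma^2\kappa\log_2\kappa\cdot e^{\eta\kappa/8}\le\exp\Big(\lambda C_1\frac{|T_i\cap T_{i'}|}{d_{i'}}\Big).
\]
Here $C_1$ depends only on $\Gamma$, $\eta$ and $\kappa_0$, because $\pi_{i'}(\kappa)=4e^{-\eta\kappa/4}$ for $\kappa>\kappa_0$.

Row $i'$ has at most $c_1d_{i'}/t$ rounds, and $\sum_{i'}|T_i\cap T_{i'}|\le td_i$. So the sum $Y^*$ of the loads on $T_i$ satisfies $\E[e^{\lambda Y^*}]\le e^{\lambda C_1c_1d_i}$. For $c_1:=1/(8C_1)$, Markov's inequality gives $\Pr[Y^*\ge d_i/4]\le e^{-\lambda d_i/8}$.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
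Consider the start of a round of row $i$. By \eqref{eq:used}, fewer than $d_i/4$ elements of $T_i$ have left $R_i$. Outside the event in Lemma~\ref{lem:load}, fewer than $d_i/4$ of them have load above $1$. By Lemma~\ref{lem:variance}, applied to the queries made before this round, fewer than $d_i/4$ of them have posterior variance below $\nu$, except with probability $e^{-d_i}$. If all three statements hold, then $|Q|\ge d_i/4$. Hence
\[
\Pr[\text{stuck}]\le\sum_{i\text{ active}}\Big(J_ie^{-d_i}+e^{-\Omega(d_i/\log d_i)}\Big).
\]
By Lemma~\ref{lem:final}, the expected final value is at least $1-\Pr[\text{stuck}]$. By Lemma~\ref{lem:round}, the value of the initial state is therefore at least
\[
1-\Pr[\text{stuck}]-\sum_{i\text{ active}}J_i\delta_{\kappa_i^*}\ \ge\ 1-\sum_{i\text{ active}}e^{-c_0d_i/\log d_i}.
\]
Here we used $J_i\le\log_2d_i$, $\kappa_i^*=\Omega(d_i/\log d_i)$ and $d_i\ge C_0$.

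Take a coloring that satisfies \eqref{eq:event} for the initial state. It lies in $X$, so the inactive rows are bounded by $126\sqrt t$. An active row is bounded by
\[
2^{1-J_i}W_i^*\le\max\big\{2,\ \sqrt{d_i}\cdot2^{-c_1d_i/t}\big\}\le\max\big\{2,\ C_0\sqrt t\cdot e^{-c_0d_i/t}\big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We generate $\bm A$ in two stages. First put $j$ into $T_i$ independently with probability $2\min\{P_{ij},1-P_{ij}\}$. For $j\notin T_i$, set $A_{ij}:=0$ if $P_{ij}\le\frac12$ and $A_{ij}:=1$ otherwise. Second, for $j\in T_i$ set $A_{ij}:=(1+\varepsilon_{ij})/2$ with independent uniform signs $\varepsilon_{ij}$. This gives the correct distribution.

The probability that $j\in T_i$, or that $A_{ij}$ is set to $1$ in the first stage, is at most $2P_{ij}$. Since $t\ge C\ell$, a Chernoff bound shows that with high probability each column has at most $4t$ such entries. Call row $i$ \emph{large} if $s_i\ge\max\{16C_0t,\,C\ell\log\ell\}$. We have $\E[|T_i|]\ge2s_i$, so with high probability $|T_i|\ge s_i$ for all large rows. Condition on a first stage with these properties. For the rows that are not large, also reveal the signs, and reset $T_i:=\emptyset$. Now
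\[
2\bm A_i\x=\ip{\bm v_i}{\x}+\sum_{j\in T_i}\varepsilon_{ij}x_j
\]
for fixed vectors $\bm v_i\in\{0,1,2\}^n$ with $\sum_iv_{ij}^2\le16t$.

Apply Theorem~\ref{thm:signs} with $16t$ in place of $t$. All non-empty $T_i$ have size at least $C\ell\log\ell$, so the failure probability is at most $m\cdot\exp(-\Omega(\ell\cdot C/\log C))$. With $c\le c_0/16$, we obtain a coloring with $\|\bm A\x\|_\infty\le2C_0\sqrt t$ that satisfies \eqref{eq:main} on all large rows. Any other row with $s_i\ge C\ell\log\ell$ has $s_i<16C_0t$. For such a row \eqref{eq:main} follows from the bound $2C_0\sqrt t$ once $C$ is large.

Finally, if $s_i\ge Ct\log t$, then $s_i\ge C\ell\log\ell$ and $C\sqrt t\,e^{-cs_i/t}\le Ct^{1/2-cC}\le1$.
\end{proof}

\section{Tightness of the bounds}\label{sec:tight}

Two standard examples show the limits of Theorem~\ref{thm:main}. The first is the first moment bound, as in \cite{HR19,MMPP23}.

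\begin{lemma}
Let all $P_{ij}=\frac12$, so that $t=m/2$ and all $s_i$ equal $s:=n/4$. Then with probability at least $1-2^{-m}$ one has $2\disc(\bm A)+1>\sqrt s\cdot4^{-s/t}$.
\end{lemma}

\begin{proof}
The right side equals $2^{-n/m-1}\sqrt n$. Let $\Delta$ be the largest integer for which $2\Delta+1$ is at most this number. We may assume that $\Delta\ge0$. For a fixed coloring, $\bm A_i\x$ is a shifted binomial variable and takes no value with probability above $1/\sqrt n$. So the expected number of colorings with $\|\bm A\x\|_\infty\le\Delta$ is at most $2^n((2\Delta+1)/\sqrt n)^m\le2^{-m}$.
\end{proof}

Thus the decay in \eqref{eq:main} cannot be faster than exponential in $s_i/t$. For $t\le s\le\frac18t\log_2t$ the discrepancy is still $\Omega(t^{1/4})$, so the threshold $t\log t$ has the right order.

The second example shows that size without randomness does not help. Let $\bm H$ be a $t\times t$ Hadamard matrix whose first row is all ones, and let $\bm B$ be obtained by replacing each $-1$ by $0$. Repeat each column of $\bm B$ the same odd number of times. Then every element is in at most $t$ sets, and the sets are as large as we like. Every coloring has discrepancy $\|\bm B\bm z\|_\infty$ for some vector $\bm z$ of odd integers. We have $\|\bm H\bm z\|_\infty\ge\|\bm z\|_2\ge\sqrt t$ and $\bm H_i\bm z=2\bm B_i\bm z-\bm B_1\bm z$. So the discrepancy is at least $\sqrt t/3$.

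\section{Open problems and conjectures}

Our constants are very large. The first moment bound suggests what the truth might be.

\begin{question}
For $P_{ij}\le\frac12$ and $t/\log(m+n)\to\infty$, do expected set sizes of at least $(\frac12+\epsilon)\,t\log_2t$ suffice for discrepancy at most $1$, for every fixed $\epsilon>0$?
\end{question}

The restriction $s_i\ge C\ell\log\ell$ in \eqref{eq:main} reflects the factor $\log d_i$ in the failure probability of Theorem~\ref{thm:signs}. It matters only when $t$ is of smaller order than $\ell\log\ell$, and we expect that it can be removed. A more substantial problem is to remove the randomness. The Hadamard example is a divisibility obstruction, and it is natural to ask whether such obstructions are the only ones.

\begin{question}
Suppose that each element is in at most $t$ sets and each set has at most $d\ge t$ elements. Suppose also that for all $\bm\theta\in\setR^m$, the columns $\bm A^j$ satisfy
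\[
\sum_{j=1}^n\operatorname{dist}\big(\ip{\bm A^j}{\bm\theta},\mathbb Z\big)^2\ \ge\ C\log(2d)\sum_{i=1}^m\min\big\{1,\ t\cdot\operatorname{dist}(\theta_i,\mathbb Z)^2\big\}.
\]
Is then $\disc(\bm A)\le1$, for a large enough constant $C$?
\end{question}

Finally, our process never inspects the random signs, so it gives no way of finding the coloring. It leaves open the question of Hoberg and Rothvoss whether a coloring of discrepancy $1$ can be found in polynomial time.

\begin{thebibliography}{BJMSS22}

\bibitem[AN22]{AN22}
D.~J. Altschuler and J.~Niles-Weed. The discrepancy of random rectangular matrices. \emph{Random Structures \& Algorithms}, 60, 2022.

\bibitem[Ban98]{Ban98}
W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12:351--360, 1998.

\bibitem[BF81]{BF81}
J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3:1--8, 1981.

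\bibitem[BJ26]{BJ26}
N.~Bansal and H.~Jiang. Decoupling via affine spectral-independence: Beck--Fiala and Koml\'os bounds beyond Banaszczyk. In \emph{STOC}, pages 432--442, 2026.

\bibitem[BJMSS22]{BJMSS22}
N.~Bansal, H.~Jiang, R.~Meka, S.~Singla, and M.~Sinha. Smoothed analysis of the Koml\'os conjecture. In \emph{ICALP}, 2022.

\bibitem[DK23]{DK23}
P.~Dodos and M.~Karamanlis. Forbidden sparse intersections. arXiv:2303.16015, 2023.

\bibitem[EL16]{EL16}
E.~Ezra and S.~Lovett. On the Beck--Fiala conjecture for random set systems. In \emph{APPROX/RANDOM}, 2016.

\bibitem[Eld13]{Eld13}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem[EM22]{EM22}
A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.

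\bibitem[FR87]{FR87}
P.~Frankl and V.~R\"odl. Forbidden intersections. \emph{Transactions of the American Mathematical Society}, 300:259--286, 1987.

\bibitem[FS20]{FS20}
C.~Franks and M.~Saks. On the discrepancy of random matrices with many columns. \emph{Random Structures \& Algorithms}, 57, 2020.

\bibitem[GFL26]{GFL26}
S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem[HR19]{HR19}
R.~Hoberg and T.~Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. In \emph{SODA}, 2019. arXiv:1806.04484.

\bibitem[KL26]{KL26}
S.~R. Karingula and S.~Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979, 2026.

\bibitem[KR98]{KR98}
J.~H. Kim and J.~R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{Journal of Computer and System Sciences}, 56:223--252, 1998.

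\bibitem[Led01]{Led01}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[LSV86]{LSV86}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7:151--160, 1986.

\bibitem[MMPP23]{MMPP23}
C.~MacRury, T.~Masa\v r\'ik, L.~Pai, and X.~P\'erez-Gim\'enez. The phase transition of discrepancy in random hypergraphs. \emph{SIAM Journal on Discrete Mathematics}, 37, 2023. arXiv:2102.07342.

\bibitem[NS23]{NS23}
S.~Nakajima and N.~Sun. Sharp threshold sequence and universality for Ising perceptron models. In \emph{SODA}, 2023.

\bibitem[Pot18]{Pot18}
A.~Potukuchi. Discrepancy in random hypergraph models. arXiv:1811.01491, 2018.

\bibitem[\v Sid67]{Sid67}
Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62:626--633, 1967.

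\bibitem[SV26]{SV26}
G.~Smirnov and R.~Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

\bibitem[Tal99]{Tal99}
M.~Talagrand. Intersecting random half cubes. \emph{Random Structures \& Algorithms}, 15:436--449, 1999.

\end{thebibliography}

\end{document}
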